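# Near-Optimal In-Face Frank-Wolfe Methods for Non-Convex Optimization over the $\ell_1$ Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many gradients are needed to make the Frank-Wolfe gap of a non-convex function with Lipschitz Hessian at most $\epsilon$ over a high-dimensional $\ell_1$ ball. The answer is $\epsilon^{-5/3}$. This improves on the $\epsilon^{-2}$ rate of the Frank-Wolfe method and its in-face variants, and it is smaller than the optimal Euclidean rate $\epsilon^{-7/4}$. Our method collects maximum-entropy Frank-Wolfe directions and then takes a random in-face step whose covariance cancels their curvature, even when the Hessian is indefinite. It allows unconstrained variables, block constraints and stochastic gradients, and so applies to $\ell_1$ regularized neural network training. The matching lower bound holds for all randomized methods, even those that make polynomially many queries in parallel.

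## 1 Introduction

The Frank-Wolfe method is a standard tool for optimization over the $\ell_1$ ball. For a smooth non-convex objective, it reduces the Frank-Wolfe gap to $\epsilon$ in $O(\epsilon^{-2})$ iterations [8, 13]. Motivated by sparse neural networks, Grigas, Lobos and Vermeersch [4] added unconstrained variables, blocks and in-face steps. In the $\ell_1$ case their problem is
$$F^*:=\inf_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in S:=\{x\in\mathbb R^p:\|x\|_1\le\delta\},\ \ y\in\mathbb R^q, \tag{1}$$
where $p$ or $q$ may be zero. Their rate is $O(\epsilon^{-2})$ with or without in-face steps, although the in-face variant reduced the gap faster in an experiment. This raises two questions. Can in-face steps be used to prove a better rate? What is the best possible rate?

We answer both when the Hessian is Lipschitz. Let $L$ and $\rho$ be the Lipschitz constants of the gradient and Hessian in the $\ell_1$ norm, and let $\Delta$ bound the initial suboptimality. In the parameter range of Theorem 4.1, the gradient complexity of (1) is
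$$\tilde\Theta\big(\Delta\,(L\rho)^{1/3}\,\epsilon^{-5/3}\big).$$
Section 2 gives the method, whose gradient count depends only logarithmically on the dimension. Without the in-face step, its analysis gives $\epsilon^{-7/4}$. Section 3 treats blocks and stochastic gradients. Section 4 gives the lower bound, which already holds on the unit ball with no unconstrained variables.

For unconstrained problems with Lipschitz Hessian, a Euclidean gradient norm of $\epsilon$ costs $O(\epsilon^{-7/4})$ gradients [1, 9]. This exponent is optimal in high dimension [17, 18]. The bound $O(d^{1/4}\epsilon^{-13/8})$ of [6] is better when the dimension $d$ is small. The exponent $5/3$ in [1] requires Lipschitz *third* derivatives, which we do not assume. For general convex constraints, [19] proves an $\Omega(\epsilon^{-2})$ barrier for deterministic first-order methods despite higher-order smoothness. Our upper bound is specific to the Frank-Wolfe gap and to $\ell_1$ geometry.

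The closest speedups in $\ell_1$ geometry concern convex problems: matrix games [7], and Euclidean-smooth minimization over the $\ell_1$ ball [10, 11]. Amortizing against the movement of the iterates in relative entropy is also central to [7]. Our maximum-entropy cuts follow totally corrective boosting [16], and the in-face step is a correlated form of Maurey's sampling argument [12]. The lower bound builds on the chains of [2], the embedding of paths in landscapes [5, 15], and Gaussian conditioning as in [14]. The main new ingredient is the second-moment identity of Lemma 2.3, which takes the place of convexity.

**Illustrative application: $\ell_1$ regularized networks.** The training problem of [4] confines the incoming weights of each node to an $\ell_1$ ball. Suppose that every node is constrained, the data are bounded, and the activation and loss are $C^3$. By induction over the layers, the partial derivatives of order at most three of each node's output are bounded independently of the widths. The same then holds for $L$ and $\rho$. Theorem 3.1 therefore makes the gap at every node at most $\epsilon$ using $\tilde O(\epsilon^{-5/3})$ minibatches, and the widths enter only through logarithms.

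## 2 Accelerated Frank-Wolfe method with in-face resampling

**Notation.** Write $w=(x,y)$, $d=p+q$ and $\ell=\ln(2d+1)$. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$, and $|\cdot|$ is the Euclidean norm. Inequalities, maxima and square roots of vectors are taken coordinatewise, and $0/0:=0$. The entropy of a probability vector is $\mathrm{Ent}(u)=-\sum_iu_i\ln u_i$. The letters $c,C$ denote positive absolute constants.

**Assumptions.** The function $F$ is twice continuously differentiable near $S\times\mathbb R^q$. For all feasible $w,w'$:

- (A1) $\|\nabla^2F(w)\|_{\max}\le L$.
- (A2) $\|\nabla^2F(w)-\nabla^2F(w')\|_{\max}\le\rho\|w-w'\|_1$, where $\rho\ge L/\delta$.
- (A3) The starting point satisfies $F(w_0)-F^*\le\Delta$.

The condition $\rho\ge L/\delta$ can be met by enlarging $\rho$, and it is not needed when $p=0$. The usual Euclidean Lipschitz conditions imply the two smoothness inequalities with the same constants. We take $\epsilon\le L^2/\rho$, since otherwise the classical bound $L\Delta/\epsilon^2$ is smaller than ours.

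**Modified Frank-Wolfe gap.** We use the gap of [4] with $\ell_1$ norms, normalized by the diameter of $S$:
$$G(w):=\frac1{2\delta}\max_{x'\in S}\nabla_xF(w)^T(x-x')+\|\nabla_yF(w)\|_\infty .$$
The *atoms at $w$* are the following $2d+1$ vectors:

- the zero vector $a_0$;
- the Frank-Wolfe directions $\frac1{2\delta}(\pm\delta e_i-x,\,0)$;
- the coordinate directions $(0,\pm e_i)$.

Every atom has $\|a_j\|_1\le1$, and $G(w)\le2\max_j\{-a_j^T\nabla F(w)\}$.

### 2.1 The method and its computational guarantee

Set
$$\eta=\epsilon/44,\qquad r=\sqrt{\eta/\rho},\qquad \Lambda=Lr,\qquad \chi=\Lambda/\eta .$$
Then $\chi\ge1$ and $r\le L/\rho\le\delta$. Let $n$ be the least power of two such that, with $K:=608\ln(3136\,n\chi^2)$,
$$n^3\ge6\chi K\ell^2\log_2^2(4n)\qquad\text{and}\qquad n^2\ge K\ell. \tag{2}$$
Thus $n\le C\chi^{1/3}\ell^{2/3}\ln(2\chi\ell)$. The method may use inexact gradients $\hat g(w)$, provided that $\|\hat g(w)-\nabla F(w)\|_\infty\le\eta$.

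---

**Algorithm 1.** Start at $w=w_0$ and repeat the following iteration.

1. Compute $b_j=a_j^T\hat g(w)$ for the atoms at $w$. If some $b_j<-5\Lambda$, set $w\gets w+ra_j$ and begin a new iteration. Otherwise discard the atoms with $b_j>\Lambda$. Let the remaining atoms be the columns of $A$, and restrict $b$ to them.

2. For $t=0,\dots,4n-1$, let
$$U_t=\{u\ge0:\ \mathbf 1^Tu=1,\ \ b^Tu\le-16\eta,\ \ h_s^Tu\le16\eta\ \text{ for all }s<t\}.$$
   - If $U_t=\emptyset$, find $\mu_s\ge0$ with $\sum_{s<t}\mu_s\le1$ and $b+\sum_{s<t}\mu_sh_s\ge-16\eta\mathbf 1$. **Output** $w+rA\sum_{s<t}\mu_su_s$ and stop.
   - Otherwise let $u_t$ maximize $\mathrm{Ent}$ over $U_t$, and set $h_t=A^T\big(\hat g(w+rAu_t)-\hat g(w)\big)$.

3. Obtain $\lambda$ from Subroutine 2 and set $w\gets w+rA\lambda$.

---

The first lemma justifies the stopping rule. All proofs are in the supplementary materials.

**Lemma 2.1.** *If $U_t$ is empty, then the multipliers $\mu_s$ exist. The output is feasible and has $G\le\epsilon$.*

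If the method does not stop, the points $u_t$ move little, because the sets $U_t$ are nested.

**Lemma 2.2.** *If Step 2 is completed without stopping, then*
$$\sum_{t=1}^{4n-1}\sum_i\frac{(u_{t,i}-u_{t-1,i})^2}{u_{t,i}+u_{t-1,i}}\le2\ell
\qquad\text{and}\qquad
\big\|\max_tu_t\big\|_1\le4\ell\log_2^2(4n).$$

Put $\beta=2\ell/n$. By the lemma, at least $n$ of the $2n$ disjoint pairs $(u_0,u_1),(u_2,u_3),\dots$ contribute at most $\beta$ each to the first sum.

---

**Subroutine 2 (in-face resampling).**

1. Choose $n$ such pairs $(u_j^-,u_j^+)$, $j=1,\dots,n$. Set
$$m_j=u_j^++u_j^-,\qquad z_j=u_j^+-u_j^-,\qquad Y=\sum_jm_j,\qquad \nu=\max_jm_j .$$
Call an index $i$ *shared* if $Y_i\ge K\nu_i>0$. Write $z_j=z_j'+z_j''$, where $z_j'$ is the restriction of $z_j$ to the shared indices.

2. For each shared $i$, draw an independent Poisson variable $N_i$ with mean $\pi_i=K\nu_i/(8\beta)$, and set $\xi_i=\beta(N_i-\pi_i)$. Set $\xi_i=0$ for all other $i$. Define
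$$X_0=\frac{\mathbf 1^T\xi}n,\qquad X_j=\frac34\sum_{i\text{ shared}}\frac{z_{j,i}\,\xi_i}{\beta^2\pi_i},\qquad v_j=\mathbb E X_j^2=\frac9{16}\sum_{i\text{ shared}}\frac{z_{j,i}^2}{\beta^2\pi_i}.$$

3. Let $c_j=\sqrt{1/2-v_j}$ and $\zeta_j=c_jz_j'-\dfrac{1/4+v_j}{c_j}\,z_j''$. Draw independent uniform signs $\sigma_j$ and form
$$Z=Y+\xi+\sum_{j=1}^n(\sigma_j\zeta_j-X_jz_j).$$

4. Return $\lambda=Z/(2n)$ if $\max_{0\le j\le n}|X_j|\le1/8$. Otherwise return $\lambda=0$.

---

Since $\sum_iz_{j,i}^2/\nu_i\le\beta$, we have $v_j\le 9/(2K)\le1/8$, so the subroutine is well defined.

The point $w+rAY/(2n)$ is an averaged Frank-Wolfe step, and $\lambda$ is supported within the support of $Y$. Hence the new $x$ lies in the minimal face of $S$ that contains the $x$-part of that point. The correction is therefore an in-face step in the sense of [4]. It uses no further gradients.

**Lemma 2.3.** *There are numbers $B_{st}\ge0$ with sum $4n^2$, and numbers $\theta_j\in[0,2]$, such that*
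$$\mathbb E\,ZZ^T=\sum_{s\ne t}B_{st}\,u_su_t^T+\mathbb E\,\xi\xi^T+\sum_j\theta_j\,z_j''z_j''^{\,T}.$$

The right side has no term $u_tu_t^T$. The cuts in Step 2 bound the Hessian against the first sum, and the other two terms have small entrywise $\ell_1$ norm. This controls the expected curvature of the step whatever the signs of the Hessian's eigenvalues.

**Theorem 2.1.** *Under (A1)–(A3), and for $\epsilon\le L^2/\rho$, Algorithm 1 stops almost surely at a feasible point with $G\le\epsilon$. All of its queries are feasible. Their expected number is at most*
$$(4n+1)\Big(1+\frac{\Delta}{r\eta}\Big)\ \le\ C\Big(\frac{\Delta(L\rho)^{1/3}}{\epsilon^{5/3}}+\chi^{1/3}\Big)\,\ell^{2/3}\ln(2\chi\ell).$$

The theorem counts gradients. Each gradient in Step 2 comes with an entropy maximization in at most $2d+1$ variables, which we assume is solved exactly. This costs more arithmetic than a linear minimization. We also make no claim that the iterates are sparse.

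## 3 Block coordinate and stochastic extension

Now let $S=S_1\times\dots\times S_N$, where $S_i$ is an $\ell_1$ ball of radius $\delta_i\ge\delta$. We use the atoms $(\pm\delta_ie_k-x^{(i)})/(2\delta_i)$, each placed in its own block. Stationarity is measured by the worst block:
$$G_{\rm blk}(w):=\max_i\frac1{2\delta_i}\max_{x'\in S_i}\nabla_{x^{(i)}}F(w)^T(x^{(i)}-x')+\|\nabla_yF(w)\|_\infty .$$

**Theorem 3.1.** *Theorem 2.1 holds in the block setting with $G_{\rm blk}$ in place of $G$.*

*Suppose instead that only independent unbiased gradient samples are available, with mean squared $\ell_\infty$ error at most $\sigma^2$. Let $M=(4n+1)(1+\lceil8\Delta/(r\eta)\rceil)$. Then, with probability at least $3/4$, the method finds a point with $G_{\rm blk}\le\epsilon$ using at most $M$ minibatches of size $C(1+\sigma^2/\epsilon^2)\ln(dM)$.*

For one block and $\ell_1$ norms, the guarantee of [4] uses $O(\epsilon^{-2})$ minibatches of size $O(d\sigma^2/\epsilon^2)$. The factor $d$ there comes from norm equivalence. The next section shows that our number of minibatches is nearly optimal. We do not claim this for the total number of samples.

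## 4 Lower bound

An algorithm works in *rounds of size $B$* if, in each round, it chooses up to $B$ feasible points and then receives $F$ and $\nabla F$ at all of them. It may use randomness and unlimited computation.

**Theorem 4.1.** *There are absolute constants $c,C$ with the following property. Let $B\ge1$, and suppose that*
$$\rho\ge L/\delta,\qquad \epsilon\le cL^2/\rho,\qquad C\epsilon\delta\le\Delta\le L\delta^2 .$$
*Put $R=\Delta(L\rho)^{1/3}\epsilon^{-5/3}$. There is a distribution over instances of (1) satisfying (A1)–(A3), with $q=0$, $w_0=0$ and $d$ polynomial in $BR$, on which every algorithm that uses at most $cR$ rounds of size $B$ outputs a point with $G\le\epsilon$ with probability at most $1/4$.*

Theorems 2.1 and 4.1 therefore match in $\Delta$, $L$, $\rho$ and $\epsilon$ up to logarithms. For $\delta=L=\rho=\Delta=1$ and small $\epsilon$, the complexity is $\tilde\Theta(\epsilon^{-5/3})$.

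Taking $\rho=cL^2/\epsilon$ gives the lower bound $\Omega(L\Delta/\epsilon^2)$. So the iteration count of [4] is optimal under gradient smoothness alone, and an assumption such as (A2) is needed to improve it.

# Supplementary Materials

## A Proofs in Section 2

Fix an iteration, and define
$$Q=rA^T\nabla^2F(w)A,\qquad \psi(\lambda)=b^T\lambda+\tfrac12\lambda^TQ\lambda .$$
By (A1), $\|Q\|_{\max}\le\Lambda$.

Let $\lambda\ge0$ with $\|\lambda\|_1\le2$. Since $r\le\delta$, the $x$-part of $w+rA\lambda$ is a convex combination of $x$ and vertices of $S$, so this point is feasible. Taylor's theorem, (A2) and $\rho r^2=\eta$ give
$$\big\|A^T\big(\nabla F(w+rA\lambda)-\nabla F(w)\big)-Q\lambda\big\|_\infty\le\tfrac\eta2\|\lambda\|_1^2, \tag{3}$$
$$F(w+rA\lambda)\le F(w)+r\big(\psi(\lambda)+\tfrac{10}3\eta\big). \tag{4}$$
In (4), the gradient error contributes at most $2\eta$ and the cubic remainder at most $4\eta/3$.

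By (3), $\|h_t-Qu_t\|_\infty\le3\eta$. The definition of $U_t$ and the symmetry of $Q$ then give
$$b^Tu_t\le-16\eta,\qquad u_s^TQu_t\le19\eta\quad(s\ne t). \tag{5}$$

### A.1 Proof of Lemma 2.1

If $U_t$ is empty, the minimax theorem gives nonnegative numbers $\alpha$ and $\alpha_s$ such that
$$\alpha(b+16\eta\mathbf 1)+\sum_{s<t}\alpha_s(h_s-16\eta\mathbf 1)>0$$
in every coordinate. The coordinate of the zero atom reads $\alpha>\sum_s\alpha_s$. Hence $\mu_s=\alpha_s/\alpha$ has the required properties.

Take any such multipliers, and put $\lambda=\sum_s\mu_su_s$ and $\bar w=w+rA\lambda$. Then $\|\lambda\|_1\le1$. For a retained atom, (3) gives
$$a_j^T\nabla F(\bar w)\ge b_j+\sum_s\mu_sh_{s,j}-\eta-3\eta-\tfrac\eta2\ge-20.5\,\eta .$$
By (A1), every atom satisfies $|a_j^T\nabla F(\bar w)-b_j|\le\Lambda+\eta$. So $a_j^T\nabla F(\bar w)$ is at least $-\eta$ for discarded atoms, and at most $3\Lambda$ for retained atoms.

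It remains to pass to the atoms at $\bar w$. The coordinate atoms are unchanged. Each Frank-Wolfe atom becomes $\bar a_j=a_j-\frac r{2\delta}\sum_i\lambda_ia_i$, where the sum runs over the retained Frank-Wolfe atoms. Therefore
$$-\bar a_j^T\nabla F(\bar w)\le20.5\,\eta+\frac{3\Lambda r}{2\delta}=20.5\,\eta+\frac{3L\eta}{2\rho\delta}\le22\eta .$$
It follows that $G(\bar w)\le44\eta=\epsilon$. ∎

### A.2 Proof of Lemma 2.2

Let $s<t$, so that $u_t\in U_s$. Optimality of $u_s$ along the segment to $u_t$ gives $\operatorname{supp}u_t\subseteq\operatorname{supp}u_s$ and $\sum_i(u_{t,i}-u_{s,i})\ln u_{s,i}\ge0$. This is Csiszár's Pythagorean inequality [3]. Since relative entropy dominates squared Hellinger distance,
$$|\sqrt{u_t}-\sqrt{u_s}|^2\le\mathrm{KL}(u_t\|u_s)\le\mathrm{Ent}(u_s)-\mathrm{Ent}(u_t).$$
Thus, along *every* increasing sequence of indices, the squared increments of $\sqrt{u_t}$ sum to at most $\ell$. The first claim follows from $(a-a')^2/(a+a')\le2(\sqrt a-\sqrt{a'})^2$.

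For the second claim we use Rademacher–Menshov chaining. Let $k=\log_2(4n)$. For $0\le j<k$, let $D_j$ be the coordinatewise maximum of the absolute increments of $\sqrt{u_t}$ between consecutive multiples of $2^j$. Then $|D_j|^2\le\ell$. The binary expansion of $t$ gives $\sqrt{u_t}\le\sqrt{u_0}+\sum_{j<k}D_j$. Hence
$$\big\|\max_tu_t\big\|_1\le(1+k\sqrt\ell)^2\le4k^2\ell.\qquad∎$$

### A.3 Proof of Lemma 2.3

For shared $i$ we have $\mathbb E\xi_i^2=\beta^2\pi_i$, so $\mathbb E[X_j\xi]=\frac34z_j'$ for $j\ge1$. All the random terms of $Z$ are centered, and the signs are independent of $\xi$. Writing $v_{jk}=\mathbb E[X_jX_k]$, we obtain
$$\mathbb EZZ^T=\mathbb E\xi\xi^T+\sum_{j,k}\big(m_jm_k^T+v_{jk}z_jz_k^T\big)+\sum_j\Big(\zeta_j\zeta_j^T-\tfrac34\big(z_jz_j'^{\,T}+z_j'z_j^T\big)\Big).$$

For $j\ne k$, expand $m_jm_k^T+v_{jk}z_jz_k^T$ in the four matrices $u_j^\pm(u_k^\pm)^T$. The coefficients are $1\pm v_{jk}$ and sum to $4$. They are positive because $|v_{jk}|\le\sqrt{v_jv_k}\le1/8$.

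For $j=k$, use
$$m_jm_j^T=2u_j^+(u_j^-)^T+2u_j^-(u_j^+)^T+z_jz_j^T .$$
The first two terms are again products of distinct iterates with total coefficient $4$. What remains for pair $j$ is
$$(1+v_j)z_jz_j^T+\zeta_j\zeta_j^T-\tfrac34\big(z_jz_j'^{\,T}+z_j'z_j^T\big).$$
Substitute $z_j=z_j'+z_j''$ and collect coefficients:

- The coefficient of $z_j'z_j'^{\,T}$ is $(1+v_j)+(\frac12-v_j)-\frac32=0$.
- The coefficient of each mixed product is $(1+v_j)-(\frac14+v_j)-\frac34=0$.
- The coefficient of $z_j''z_j''^{\,T}$ is $\theta_j=1+v_j+(\frac14+v_j)^2/(\frac12-v_j)\le\frac32$. ∎

### A.4 Proof of Theorem 2.1

We first show that Subroutine 2 returns $\lambda\ge0$ with $\|\lambda\|_1\le2$ and $\mathbb E\psi(\lambda)\le-4.5\,\eta$.

**Feasibility.** Let $\mathcal E$ be the event $\max_{0\le j\le n}|X_j|\le1/8$. Both coefficients in $\zeta_j$ have magnitude at most $3/4$. Also $|z_{j,i}|\le m_{j,i}$ and $\xi\ge-Y/8$. On $\mathcal E$ it follows that
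$$Z\ge\big(1-\tfrac18-\tfrac34-\tfrac18\big)Y=0 .$$
Since $\mathbf 1^TY=2n$ and $\mathbf 1^Tz_j=0$, we also have $\mathbf 1^TZ\le2n+\frac n8+\frac{3n}2\le4n$ on $\mathcal E$.

**Expected curvature.** Let $V=\|\nu\|_1$. By Lemma 2.2, $V\le8\ell\log_2^2(4n)$. The matrix $\mathbb E\xi\xi^T$ is diagonal with trace at most $\beta KV/8$. By Cauchy–Schwarz and the choice of the pairs,
$$\sum_j\|z_j''\|_1^2\le\beta\sum_j\sum_{i\text{ not shared}}m_{j,i}=\beta\sum_{i\text{ not shared}}Y_i\le\beta KV .$$
Lemma 2.3 and (5) now give $\mathbb E\,Z^TQZ\le19\eta\cdot4n^2+3\Lambda\beta KV$. Since $\mathbb EZ=Y$, condition (2) yields
$$\mathbb E\,\psi\Big(\frac Z{2n}\Big)\le-16\eta+9.5\,\eta+\frac{6\Lambda K\ell^2\log_2^2(4n)}{n^3}\le-5.5\,\eta. \tag{6}$$

**The rejection event.** Each of $X_0,\dots,X_n$ has the form $\sum_i\alpha_i(N_i-\pi_i)$, with $|\alpha_i|\le6/K$ and variance at most $9/(2K)$. For $j\ge1$, the coefficient bound follows from $|z_{j,i}|\le\nu_i$. For $X_0$, the coefficients equal $\beta/n\le2/K$. Its variance is at most $\beta/(4n)\le1/(2K)$, because $\sum_{i\text{ shared}}K\nu_i\le2n$.

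For such a sum with coefficient bound $a$ and variance at most $v$, Bernstein's inequality gives
$$\Pr(|X|>s)\le2\exp\Big(-\frac{s^2}{2v+2as/3}\Big),$$
and the fourth moment is at most $3v^2+a^2v$. Consequently $\mathbb EX_j^4\le1$, and
$$\Pr(\mathcal E^c)\le4n\,e^{-K/608}=(28\chi)^{-2}.$$

From $\xi\ge-Y/8$ we get $\|\xi\|_1\le n|X_0|+n/2$. Hence
$$\frac{\|Z\|_1}{2n}\le2+\frac{|X_0|}2+\frac1n\sum_{j\ge1}|X_j|,$$
and the right side has $L^4$ norm at most $4$. Since $\|b\|_\infty\le5\Lambda$, the $L^2$ norm of $\psi(Z/2n)$ is at most $20\Lambda+8\Lambda=28\Lambda$. By Cauchy–Schwarz, returning $0$ on $\mathcal E^c$ changes the expectation in (6) by at most $28\Lambda/(28\chi)=\eta$. Thus $\mathbb E\psi(\lambda)\le-4.5\,\eta$.

**Counting iterations.** By (4), an iteration that reaches Step 3 decreases $F$ by at least $r\eta$ in conditional expectation. An iteration that ends in Step 1 does the same: apply (4) with all atoms retained, and note that $\psi(e_j)\le-5\Lambda+\Lambda/2\le-4.5\,\eta$.

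Let $\tau$ be the number of iterations completed without stopping. For every $k$,
$$F^*\le\mathbb EF(w_{\min(k,\tau)})\le F(w_0)-r\eta\,\mathbb E\min(k,\tau).$$
So $\mathbb E\tau\le\Delta/(r\eta)$. Each iteration uses at most $4n+1$ gradients, and Lemma 2.1 applies to the output. Finally, $\chi^{1/3}/(r\eta)=(L\rho)^{1/3}\eta^{-5/3}$. ∎

*Remark.* Suppose the in-face step is omitted, so that $\lambda=Y/(2n)$. Then the terms $z_jz_j^T$ in the expansion of $YY^T$ survive, and $\sum_j\|z_j\|_1^2\le2n\beta=4\ell$. The error term in (6) becomes $\Lambda\ell/(2n^2)$. Taking $n\asymp\sqrt{\chi\ell}$ gives a deterministic method with rate $\epsilon^{-7/4}$.

## B Proofs in Section 3

### B.1 Proof of Theorem 3.1

There are still $2d+1$ atoms, each of $\ell_1$ norm at most one. Beyond this, Appendix A uses the shape of $S$ only twice:

- Feasibility of $w+rA\lambda$ holds block by block, since $r\le\delta_i$.
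- In Section A.1, an atom of block $i$ changes by $-\frac r{2\delta_i}\sum_k\lambda_ka_k$, with the sum restricted to that block. The bound $22\eta$ is unchanged.

This proves the first statement.

For the second, let $\hat g$ be the coordinatewise median of $C\ln(dM)$ sample means, each formed from $\max\{1,\lceil4\sigma^2/\eta^2\rceil\}$ samples. By Chebyshev's and Hoeffding's inequalities and a union bound, its $\ell_\infty$ error exceeds $\eta$ with probability at most $1/(8M)$.

Consider the run in which each such inaccurate estimate is replaced by the exact gradient. For that run $\mathbb E\tau\le\Delta/(r\eta)$, so by Markov's inequality it stops within $M$ gradients with probability at least $7/8$. With probability at least $7/8$, it also agrees with the actual run for the first $M$ gradients. ∎

## C Proofs in Section 4

The notation of this appendix is independent of Algorithm 1. Fix integers $J,m,n\ge2$. We build $J$ stages, each of which takes at least $mn$ rounds to cross. A clock variable lets finished stages release their $\ell_1$ mass. We then fold the clock into a ball of constant radius and hide the coordinates.

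Fix the following $C^\infty$ functions on $\mathbb R$:

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$, and equals $1$ on $[1,\infty)$.
- $\Phi\ge0$ is nondecreasing, $\Phi'$ has compact support, and $\Phi'\ge1$ on $[-1,4]$.
- $\varphi(a)=\int_a^\infty\Psi(-s)\,ds$. It is convex, nonincreasing, and zero for $a\ge-1/2$.

They satisfy
$$\Phi'(a)-\varphi'(a)\ge1\qquad\text{for all }a\le4. \tag{7}$$

### C.1 Stages and the clock

A *wire* has coordinates $v_0,\dots,v_{n+1}$. Put $V_0=mv_0$, $V_{n+1}=mv_{n+1}$, and $V_i=mnv_i$ for $1\le i\le n$. Its input is $V_0$, its output is $V_{n+1}$, and its energy is
$$\frac1m\Big[\varphi(V_0)+\frac12(V_0-V_1)^2+\frac n2\sum_{i=1}^{n-1}(V_i-V_{i+1})^2+\frac12(V_n-V_{n+1})^2\Big].$$

Stage $j\in\{1,\dots,J\}$ consists of $2m$ wires, with inputs $I_{jk}$ and outputs $O_{jk}$, and one *key* coordinate $a_j$. We use the constants $a_j=4$ for $j\le0$ and $a_j=0$ for $j>J$, and we put $O_{j0}=a_{j-1}$.

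Let $x$ collect all wire and key coordinates. Let $E(x)$ be the total wire energy plus $\sum_j\varphi(a_j)$. This function is convex and minimized at $0$, so $x^T\nabla E(x)\ge0$. Define
$$g_j(x)=-\frac1m\sum_{k=1}^{2m}\Psi(O_{j,k-1})\Phi(I_{jk})-\Psi\Big(\frac1{2m}\sum_{k=1}^{2m}\Psi(O_{jk})\Big)\Phi(a_j)-\Psi(a_j)\Phi(a_{j-1}).$$
Each $g_j$ is bounded by $C$ and nonincreasing in every coordinate. Its partial derivatives of order $i=1,2,3$ are $O(m^{i-1})$. Since $\Psi'$ and $\Phi'$ have compact support, $|x^T\nabla g_j(x)|\le C$.

Choose a smooth $\omega\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\omega(t-j)=1$. Choose a smooth $\vartheta\ge0$ supported in $[-2,1]$ and equal to $1$ on $[-1,0]$. With a clock variable $t\in\mathbb R$, set
$$g(x,t)=\sum_{j=1}^J\vartheta(t-j)g_j(x)+K_0\,t\Big[1-2\sum_{j\in\mathbb Z}\omega(t-j)\Psi(a_j-2)\Big]. \tag{8}$$
Here $K_0$ is an absolute constant with $K_0\ge1+\sup|\sum_j\vartheta'(t-j)g_j(x)|$. For $j\ge1$, the factor $\omega(t-j)$ vanishes unless $t\ge0$. So $g$ is nonincreasing in every coordinate of $x$.

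**Lemma C.1.** *Suppose that $a_J\le1/2$ and $\|\nabla_x(E+g)\|_\infty\le1/4$. Then $|\partial_tg|\ge1$. Moreover, $\partial_tg<0$ if $t\le0$, and $\partial_tg>0$ if $t\ge J$.*

*Proof.* The bracket in (8) equals $-1$ for $t\le0$ and $+1$ for $t\ge J$. This settles those two ranges.

Let $t\in[j-1,j]$ with $1\le j\le J$, so that $\vartheta(t-j)=1$. We claim that if one of $a_{j-1},a_j$ is at least $1$, then both are at least $4$. Given the claim, the bracket is identically $1$ or identically $-1$ on $[j-1,j]$ for this $x$, and the lemma follows.

Consider wire $k$ of stage $j$, and suppose that $O_{j,k-1}\ge1$. Define its tensions by
$$T_0=V_0-V_1,\qquad T_i=n(V_i-V_{i+1})\ \ (0<i<n),\qquad T_n=V_n-V_{n+1}.$$
The partial derivatives of $E+g$ in $v_0$, in $v_i$ for $1\le i\le n$, and in $v_{n+1}$ are respectively
$$T_0-\alpha,\qquad n(T_i-T_{i-1}),\qquad -T_n-\alpha',$$
where $\alpha\ge\Phi'(V_0)-\varphi'(V_0)\ge0$ and $\alpha'\ge0$.

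It follows that any two tensions differ by at most $1/4$, that $T_0\ge-1/4$, and that $T_n\le1/4$. Hence $|T_i|\le1/2$ for all $i$, and $\alpha\le3/4$. By (7), $V_0>4$, and so $O_{jk}\ge V_0-3/2\ge1$.

If $a_{j-1}\ge1$, induction on $k$ shows that all outputs of stage $j$ are at least $1$. Then $\partial_{a_j}(E+g)\le\varphi'(a_j)-\Phi'(a_j)$, and (7) forces $a_j>4$. If $a_j\ge1$, the last term of $g_j$ forces $a_{j-1}\ge4$ in the same way; for $j=1$ this holds by convention. These two implications prove the claim. ∎

### C.2 Folding the clock into a ball

We need a smooth curve $\gamma$, defined on $[-5,J+5]$ and lying in dimension $O(J)$, with these properties:

1. The curve and its first four derivatives have Euclidean norm at most $C$.
2. $|\gamma(t)-\gamma(t')|\ge c\min\{1,|t-t'|\}$.
3. $\gamma(t)=te_0$ for $t\le2$, and $\gamma(t)^T\gamma'(t)\ge1/J$ for $t\ge1$.
4. For each $t$, at most six coordinates are nonzero in $\gamma(t)$ or $\gamma'(t)$.

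To construct it, take a smooth bump $\kappa$ supported in $[0,4]$, nondecreasing on $(-\infty,3]$, and with constant positive slope on $[1,3]$. Scale it so that $s(t)=\sum_{j\ge2}\kappa(t-j)e_j$ satisfies $|s|,|s'|\le1/2$. Define $h$ by $h(0)=0$ and $h'(t)=1-(1-1/J)\Psi(t-5)$. Set $\gamma=s+\gamma_0e_0$, where $\gamma_0(t)=t$ for $t\le2$ and $\gamma_0=\sqrt{h^2-|s|^2}$ for $t\ge2$.

For $t\ge1$ we have $|\gamma|=h\le7$, and Properties 1, 3 and 4 follow. For Property 2, let $t<t'$. If $t'\le5$, use $\gamma_0'\ge1/2$. Otherwise use the coordinate $j$ with $t'-j\in[2,3)$.

Fix a sufficiently small absolute constant $\tau>0$, and consider the open tube of radius $\sqrt{3\tau}$ about $\gamma([-3,J+3])$. For $z$ in this tube, Property 2 confines the minimizers of $t\mapsto|z-\gamma(t)|^2$ to an interval of length $O(\sqrt\tau)$. By Properties 1 and 2, the function is strongly convex there. So it has a unique minimizer $t(z)$. By the implicit function theorem, $t(z)$ is smooth, its first three derivatives are bounded by $C$, and
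$$z-\gamma(t)\perp\gamma'(t),\qquad \nabla t=\frac{\gamma'}{|\gamma'|^2-(z-\gamma)^T\gamma''},\qquad \gamma'^{\,T}\nabla t\in[\tfrac12,2].$$

Define
$$\mathrm{cap}(t)=\varphi(t)+\varphi(J-t),\qquad \Omega(z)=|z-\gamma(t(z))|^2+\mathrm{cap}(t(z)),$$
with $\Omega=\infty$ outside the tube. Inside the tube, $\nabla\Omega=2(z-\gamma)+\mathrm{cap}'(t)\nabla t$. The set $\{\Omega\le2\tau\}$ is a compact subset of the tube, and on it $t\in[-2,J+2]$.

Let $\Theta=1-\Psi(\Omega/\tau)$. Let $\Upsilon$ be smooth and nondecreasing, equal to the identity up to $\tau$, and constant from $2\tau$ on. Define the $C^\infty$ function
$$f(x,z)=E(x)+\Theta(z)\,g(x,t(z))+K_1J\,(1-\Theta(z))\,|z|^2+K_2J\,\Upsilon(\Omega(z)).$$

**Lemma C.2.** *There are absolute constants $D,K_1,K_2$ for which the following hold on the ball $\|(x,z)\|_1\le D$.*

*(a) $f(0)-\inf f=O(J)$. The second partial derivatives of $f$ are $O(J+mn^3)$, and the third are $O(J+m^2)$.*

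*(b) If $a_J\le1/2$, the unnormalized Frank-Wolfe gap $(x,z)^T\nabla f+D\|\nabla f\|_\infty$ is at least $1$.*

*Proof.* For $t\in[-2,J+2]$ we have $|g|\le CJ$, and the partial derivatives of $g$ of order $i=1,2,3$ are $O(J+m^{i-1})$. The second partial derivatives of $E$ are $O(mn^3)$, and the third are $O(m^2)$. Also $E\ge0$ and $f(0)=O(1)$. Part (a) follows by the chain rule.

For (b), we choose $D$, then $K_1$, then $K_2$, each sufficiently large. In the rest of the proof, $c$ and $C$ do not depend on these three constants. We show that
$$\|\nabla f\|_\infty\ge c,\qquad (x,z)^T\nabla f\ge-C(1+\|\nabla f\|_\infty). \tag{9}$$
The gap is then at least $(D-C)c-C$, which exceeds $1$ for large $D$.

*The first inequality.* By Properties 1 and 4, $\|\gamma\|_1,\|\gamma'\|_1\le C$. There are four cases.

- **$\Omega\le\tau/2$.** Here $\Theta=1$, and we may assume $\|\nabla_xf\|_\infty\le1/4$. We have
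$$\gamma'^{\,T}\nabla_zf=\big(\partial_tg+K_2J\,\mathrm{cap}'(t)\big)\,\gamma'^{\,T}\nabla t .$$
By Lemma C.1, $\mathrm{cap}'(t)$ is zero or has the sign of $\partial_tg$. So this derivative has magnitude at least $1/2$.

- **$\tau/2<\Omega\le\tau$.** Either $|z-\gamma|^2\ge\tau/4$, or $\mathrm{cap}(t)\ge\tau/4$ and hence $|\mathrm{cap}'(t)|\ge c$. So one of the directions $e=z-\gamma$ and $e=\pm\gamma'$ satisfies $e^T\nabla\Omega\ge c$. It has $|e|\le C$ and $\|e\|_1\le D+C$. Thus $e^T\nabla_zf\ge cK_2J-CK_1J\ge D+C$, which gives $\|\nabla f\|_\infty\ge1$.

- **$\tau<\Omega\le2\tau$ and $t\ge1$.** Here $\Theta=0$ and $\mathrm{cap}'(t)\ge0$. By Property 3,
$$\gamma'^{\,T}\nabla_zf\ge2K_1J\,\gamma^T\gamma'\ge2K_1 .$$

- **All other points.** Here $\Theta=0$, and either $\Upsilon(\Omega)$ is locally constant or $t<1$. In the latter case $t=z_0$ and $\Omega=|z|^2-z_0^2+\varphi(z_0)$ locally, so $z^T\nabla\Omega\ge0$. In both cases $z^T\nabla_zf\ge2K_1J|z|^2$. Since $\Omega\le|z|^2$ in a ball of constant radius about the origin, $\Omega>\tau$ implies $|z|\ge c$. Hence $\|\nabla f\|_\infty\ge cK_1/D\ge1$.

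*The second inequality.* Consider first $x^T\nabla_xf$. The contribution of $E$ is nonnegative. At most three of the $g_j$ are active, and they contribute at least $-C$. The last term of (8) has a nonzero derivative in at most two keys, whose values lie in $[2.5,3]$. Every term of $\partial_{a_j}f$ is nonpositive, so each such key contributes at least $-3\|\nabla f\|_\infty$.

Now consider $z^T\nabla_zf$. It is nonnegative if $\Omega>2\tau$. Otherwise $|z|\le C$, and the coordinates in Property 4 contribute at least $-C\|\nabla f\|_\infty$. Every other coordinate has $\partial_it=0$ and $\partial_i\Omega=2z_i$, so
$$z_i\partial_if=2z_i^2\Big[K_2J\Upsilon'(\Omega)+K_1J(1-\Theta)-\tau^{-1}\Psi'(\Omega/\tau)\big(g-K_1J|z|^2\big)\Big].$$
The last term in the bracket is at least $-CJ$, and it vanishes unless $\Omega\le\tau$, where $\Upsilon'=1$. So the bracket is nonnegative for large $K_2$. This proves (9). ∎

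### C.3 Hiding the coordinates

Give the coordinates of $z$ level $0$, and then go through the stages in order. Within a stage, the coordinates of the first $m$ wires receive consecutive levels, wire by wire and from $v_0$ to $v_{n+1}$. The other $m$ wires and the key share the next level. The top level is $M=J(m(n+2)+1)>Jmn$, and it contains $a_J$. Let $P_k$ be the projection onto the coordinates of level at most $k$.

Write $f=\frac12x^THx+f^{\rm nl}$, where $H$ collects the quadratic parts of the wire energies. The matrix $H$ has operator norm $\|H\|=O(mn^3)$, and it couples only levels that differ by at most one. The remainder has the following property.

> **(Z)** Let $k\ge1$. At a point where all coordinates of level at least $k$ have magnitude at most $1/(2m)$, the functions $f^{\rm nl}$ and $f^{\rm nl}\circ P_k$ have the same value and gradient.

Indeed, every term that involves a level above $k$ has a factor $\Psi$ or $\varphi$ that vanishes with its derivative, both at the point and at its projection. For the middle term of $g_j$, this holds because the last $m$ outputs are at most $1/2$, so the inner average is at most $1/2$.

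Let $d_0=O(Jmn)$ be the number of coordinates of $f$. Place them in $\mathbb R^d$, with $d\ge2d_0$, by a uniformly random injection $\iota$. We keep the names $f,f^{\rm nl},H,P_k$ for the embedded objects.

Let $W$ be a symmetric matrix, independent of $\iota$, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. Set
$$\tilde f(w)=f(w)+\frac\mu2\,w^TWw,\qquad \mu=\frac1{100D^2\sqrt{\ln d}} .$$
The event $\mathcal W=\{\|W\|_{\max}\le10\sqrt{\ln d}\}$ has probability at least $0.9$. On this event, the added term changes the gap on the ball of radius $D$ by at most $1/5$, and it preserves the bounds of Lemma C.2(a).

**Lemma C.3.** *For some $d$ polynomial in $BJmn$, the following holds. Any algorithm that queries $\tilde f$ in the ball of radius $D$, using fewer than $M$ rounds of size $B$, outputs a point with $a_J\le1/2$ with probability at least $0.9$.*

*Proof.* Fix the algorithm's random seed, and treat its output as a query in one more round. At a query $w$, reveal $f^{\rm nl}(w)$, $\nabla f^{\rm nl}(w)$ and $(H+\mu W)w$. These determine $\tilde f(w)$ and $\nabla\tilde f(w)$.

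Apply Gram–Schmidt to the queries in order, obtaining orthonormal vectors $o_1,o_2,\dots$. It is equivalent to reveal the products $(H+\mu W)o_s$. Let $\Pi_s$ be the projection onto the orthogonal complement of $o_1,\dots,o_{s-1}$. By symmetry, earlier answers determine $(I-\Pi_s)(H+\mu W)o_s$.

By rotation invariance and induction on $s$, the matrix $\Pi_sW\Pi_s$ is, conditionally on $\iota$ and the earlier answers, a Gaussian matrix of the same type on the range of $\Pi_s$. So the new part of the answer has the law of
$$\Pi_s(Ho_s+\mu\xi_s),\qquad \xi_s\sim N(0,I+o_so_s^T), \tag{10}$$
where $\xi_s$ is drawn afresh.

Define an *ideal oracle* as follows. In round $k$ it replaces $f^{\rm nl}$ by $f^{\rm nl}\circ P_k$, and it replaces $Ho_s$ in (10) by $HP_{k-1}o_s$. Its answers through round $k$ depend on $\iota$ only through the positions of levels at most $k$.

Hence, under the ideal oracle and given the queries through round $k$, each coordinate of level at least $k$ occupies any given position with probability at most $2/d$. A query has at most $2mD$ entries of magnitude above $1/(2m)$. So a query in round $k$ violates the hypothesis of (Z) with probability at most $4mDd_0/d$. Likewise, for each unit vector $o_s$ created in round $k$,
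$$\mathbb E\,|H(I-P_{k-1})o_s|\le\|H\|\sqrt{2d_0/d}.$$

The Gaussian in (10) has covariance at least $\mu^2$ times the identity on the range of $\Pi_s$. Shifting its mean by a vector $v$ in that range therefore changes its law by at most $|v|/\mu$ in total variation.

Couple the real and ideal oracles one answer at a time. The probability that they ever disagree, or that some query violates the hypothesis of (Z), is at most
$$BM\Big(\frac{4mDd_0}d+\frac{\|H\|}\mu\sqrt{\frac{2d_0}d}\Big).$$
This is below $0.1$ for some $d$ polynomial in $BJmn$. Outside this event, the output is a query in a round $k\le M$ that satisfies the hypothesis of (Z). Since $a_J$ has level $M$, the output has $|a_J|\le1/(2m)$. ∎

### C.4 Proof of Theorem 4.1

Condition on $\mathcal W$, and define $F(w)=4\epsilon\delta\,\tilde f(Dw/\delta)$ on the ball of radius $\delta$. Whenever the point $Dw/\delta$ has $a_J\le1/2$, Lemma C.2(b) gives
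$$G(w)\ge\frac1{2\delta}\cdot4\epsilon\delta\cdot\frac45>\epsilon .$$
By Lemma C.2(a), assumptions (A1)–(A3) hold provided that, for an absolute constant $C_1$,
$$C_1\epsilon\delta J\le\Delta,\qquad \frac{C_1\epsilon(J+mn^3)}\delta\le L,\qquad \frac{C_1\epsilon(J+m^2)}{\delta^2}\le\rho .$$
Choose
$$J=\Big\lfloor\frac{c_1\Delta}{\epsilon\delta}\Big\rfloor,\qquad m=\Big\lfloor c_1\delta\sqrt{\rho/\epsilon}\Big\rfloor,\qquad n=\Big\lfloor\big(L/\sqrt{\rho\epsilon}\big)^{1/3}\Big\rfloor .$$
Since $\Delta\le L\delta^2\le\rho\delta^3$, the three inequalities hold for a small absolute constant $c_1$.

Next, $\delta\sqrt{\rho/\epsilon}\ge L/\sqrt{\rho\epsilon}\ge c^{-1/2}$ and $\Delta\ge C\epsilon\delta$. So $J,m,n\ge2$ when the constant $c$ of the theorem is small and $C$ is large. Moreover,
$$Jmn\asymp\Delta(L\rho)^{1/3}\epsilon^{-5/3}=R .$$
Decrease $c$ if necessary so that $cR\le Jmn<M$. By Lemma C.3, an algorithm with at most $cR$ rounds then succeeds with probability at most $0.1/\Pr(\mathcal W)<1/4$. ∎
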